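\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage[margin=25mm]{geometry}
\usepackage[numbers]{natbib}
\usepackage{mathtools}

\newcommand{\argmin}{\mathop{\rm argmin}\limits}
\newcommand{\dom}{\mathop{\rm dom}}
\newcommand{\innerprod}[2]{\langle #1,#2 \rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Optimal rates of generalized conditional gradient methods\\ for convex problems without H\"older smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Linesearch-based generalized conditional gradient methods converge even when the gradient is only continuous.
This paper determines how far that guarantee can be improved for convex problems whose domain is compact with diameter $D$ and whose gradient has an arbitrary modulus of continuity $\omega$.
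If the subproblem solver returns vertices, then no choice of stepsizes beats the worst-case order $D\omega(D/N)$ in $N$ iterations, and convergence can be arbitrarily slow on a fixed trapezoid.
Among all variants that form only affine combinations of points and linear combinations of gradients, the optimal dimension-free error after $N=2^m$ subproblems is $D(\sum_{j=0}^m(j+1)/\omega(2^jD/N)^2)^{-1/2}$, up to absolute constants.
One parameter-free method, which uses one gradient and one subproblem per iteration, attains this error for every $\omega$.
In particular, no linesearch attains the optimal worst-case order when the modulus is not H\"older, and the loss can be of order $\log N$.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper studies how fast the sum of a continuously differentiable convex function $f$ and a convex function $g$ with compact domain can be minimized by linearizing $f$.
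The basic algorithm is the generalized conditional gradient method \citep{frank1956,mine1981}, which minimizes the linearized objective and moves toward the minimizer.

When $\nabla f$ is $\nu$-H\"older continuous, the error after $N$ iterations is $O(N^{-\nu})$ \citep{nesterov2018,ghadimi2019}, and the parameter-free linesearch of \citet{ito2023} achieves this order without knowing $\nu$.
\citet{yagishita2025} proved that this method and a nonmonotone Armijo method still drive the smallest Frank--Wolfe gap to zero when $\nabla f$ is only continuous and the iterates are bounded.
Those results contain no rate.
They leave open whether a better linesearch could provide one, and whether a method that adapts to every H\"older exponent is also the right method beyond the H\"older scale.

The lower bounds that we know of concern Lipschitz gradients, H\"older gradients, or nonsmooth objectives.
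For methods based on linear minimization, the error is $\Omega(N^{-1})$ in the smooth case and $\Omega(N^{-1/2})$ in the nonsmooth case \citep{jaggi2013,lan2013}, and \citet{zhao2026} recently gave a bound that interpolates between the two.
\citet{guzman2015} showed that $N^{-\nu}$ is optimal up to a logarithm when smoothness is measured in the $\ell_\infty$ norm.
For recent bounds on curved feasible sets, see \citep{grimmer2026,halbey2026}.
In a Euclidean norm, faster projection-free methods exist \citep{ouyang2021,thekumparampil2020,asgari2022}, but they build proximal terms or gradient steps from the inner product.
The conditional gradient method and its away-step, pairwise, fully corrective and gradient-averaging variants \citep{lacoste2015,lan2013} never do so.

We answer both questions for convex problems, for every modulus of continuity $\omega$ of the gradient.
Let $D$ bound the diameter of $\dom g$.
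Our first result concerns all stepsize sequences, including those chosen in hindsight, with a subproblem solver that returns vertices.
The worst-case error is then at least of order $D\omega(D/N)$, and convergence can be arbitrarily slow for a strongly convex function of two variables (Theorem~\ref{thm:stepsize}).
Our main result concerns all methods that form only affine combinations of points and linear combinations of gradients.
When the dimension is unrestricted, their optimal worst-case error after $N$ subproblems equals
\begin{equation}\label{eq:rate}
    R(N)\coloneqq D\left(\sum_{j=0}^{m}\frac{j+1}{\omega(2^{j-m}D)^2}\right)^{-1/2},\qquad m=\lfloor\log_2N\rfloor,
\end{equation}
up to absolute constants.
The lower bound is Theorem~\ref{thm:lower}.
The upper bound is attained for all $\omega$ at once by a new parameter-free method (Theorem~\ref{thm:upper}).
For $D=1$, the resulting orders are as follows.
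\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
modulus $\omega(r)$, $r\le1$ & best stepsize rule & optimal order $R(N)$\\
\hline
$r^\nu$, $0<\nu\le1$ & $N^{-\nu}$ & $N^{-\nu}$\\
$\exp(-\log^a(e/r))$, $0<a<1$ & $\omega(1/N)$ & $\omega(1/N)/\log^{1-a}N$\\
$\log^{-a}(e/r)$, $0<a\le1$ & $\log^{-a}N$ & $\log^{-1-a}N$\\
$1$ & $1$ & $\log^{-1}N$\\
\hline
\end{tabular}
\end{center}
We characterize the moduli for which the last two columns agree, and all of them are H\"older (Corollary~\ref{cor:dichotomy}).
Moreover, the new method has error $o(1/\log N)$ on every continuously differentiable convex problem with compact domain, whereas no stepsize rule guarantees any rate on this class.

Several ingredients come from earlier work.
Theorem~\ref{thm:stepsize} builds on the zigzagging effect \citep{canon1968} and on the failure of the method at kinks \citep{nesterov2018}.
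The instance in Theorem~\ref{thm:lower} modifies the standard simplex example \citep{jaggi2013,lan2013}.
Our method uses regret matching \citep{hart2000} and the anytime online-to-batch argument \citep{cutkosky2019}.
Comparing the payoffs of earlier and later responses is the idea behind the analysis of double oracle methods by \citet{assos2023}, and the logarithm in the last row of the table reflects the classical norm of triangular truncation \citep{kwapien1970}.
Our contribution is to quantify that comparison at every time scale, in both directions, which produces \eqref{eq:rate}.

Section~\ref{sec:notation} fixes the classes of problems and methods.
The lower bounds and the matching method are in Section~\ref{sec:rates}, and Section~\ref{sec:conclusion} lists what remains open.

\section{Notation and Preliminaries}\label{sec:notation}
Throughout, $\mathbb{E}$ is a finite-dimensional space with inner product $\innerprod{\cdot}{\cdot}$ and norm $\|\cdot\|$.
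On $\mathbb{R}^n$ we write $p^\top w$ and $|w|$ for the standard inner product and norm.
The problem is
\begin{equation}\label{problem}
    F^*\coloneqq\min_{x\in\mathbb{E}}\ F(x),\qquad F\coloneqq f+g,
\end{equation}
where $f:\mathbb{E}\to\mathbb{R}$ is convex and continuously differentiable, and $g$ is proper, closed and convex with compact domain.

A \emph{modulus} is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(r)/r$ is nonincreasing.
Equivalently, $\omega(\lambda r)\le\max\{1,\lambda\}\omega(r)$ for all $\lambda,r>0$.
Positive concave nondecreasing functions, including constants, are moduli.
Let $\mathcal{P}(\omega,D)$ be the class of problems \eqref{problem}, over all spaces $\mathbb{E}$, such that $\dom g$ has diameter at most $D$ and
\[
    \|\nabla f(x)-\nabla f(y)\|\le\omega(\|x-y\|)\qquad\text{for all distinct }x,y\in\dom g.
\]

The solution set of the subproblem with linear term $c\in\mathbb{E}$ is denoted by
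\[
    V(c)\coloneqq\argmin_{v\in\mathbb{E}}\{\innerprod{c}{v}+g(v)\}.
\]
The \emph{plain method} starts from $x^0\in\dom g$ and iterates
\begin{equation}\label{eq:plain}
    v^k\in V(\nabla f(x^k)),\qquad x^{k+1}=(1-t_k)x^k+t_kv^k,\qquad t_k\in[0,1].
\end{equation}
Both algorithms analyzed in \citep{yagishita2025} have this form.
We write $\ell_k(u)\coloneqq f(x^k)+\innerprod{\nabla f(x^k)}{u-x^k}$, so that $\ell_k\le f$.
The Frank--Wolfe gap $G(x^k)=F(x^k)-\min(\ell_k+g)$ is at least $F(x^k)-F^*$.
Hence our lower bounds on the error also hold for the gap.

To cover the variants of \eqref{eq:plain}, set $X_0\coloneqq\{x^0\}$ and
\[
    Y_k\coloneqq\operatorname{span}\{\nabla f(x)\mid x\in X_k\},\qquad
    X_{k+1}\coloneqq\operatorname{aff}\Big(X_k\cup\bigcup_{c\in Y_k}V(c)\Big).
\]
A method is \emph{of conditional gradient type} if, for every $N$, its output after $N$ subproblems lies in $X_N$.
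This holds whenever the method uses only affine combinations of $x^0$ and earlier subproblem solutions as points, and only linear combinations of gradients at such points as linear terms.
The coefficients may be chosen in any way, and the number of gradient evaluations is not limited.
The sets $X_k$ do not depend on the inner product, because $\innerprod{\nabla f(x)}{\cdot}$ is the differential of $f$ at $x$.

Let $R_m\coloneqq R(2^m)$, so that $R(N)=R_{\lfloor\log_2N\rfloor}$.
When $m$ is fixed, we abbreviate $\omega_j\coloneqq\omega(2^{j-m}D)$.

\begin{lemma}\label{lem:rate}
For $m\ge0$, the following hold:
\begin{enumerate}[(i)]
    \item $D\omega_0/(m+1)\le R_m\le D\omega_0$;
    \item $R_m\le\sqrt2D\omega_J/(J+1)$ for $0\le J\le m$;
    \item $R_{m+1}\le R_m\le\sqrt6R_{m+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S_m=D^2/R_m^2=\sum_{j=0}^m(j+1)/\omega_j^2$.
Since $\omega_j$ is nondecreasing in $j$, we have $\omega_0^{-2}\le S_m\le(m+1)^2\omega_0^{-2}$ and $S_m\ge(J+1)^2/(2\omega_J^2)$.
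This gives (i) and (ii).
Assertion (iii) follows from $S_{m+1}=\omega(2^{-m-1}D)^{-2}+\sum_{j=0}^m(j+2)/\omega_j^2$, in which the first term is at most $4\omega_0^{-2}\le4S_m$ and the sum lies in $[S_m,2S_m]$.
\end{proof}

The next bound serves as a benchmark.
Its proof is the standard one; see \citep{nesterov2018} for the H\"older case.

\begin{lemma}\label{lem:open-loop}
On $\mathcal{P}(\omega,D)$, the plain method with $t_k=2/(k+2)$ satisfies $F(x^N)-F^*\le4D\omega(D/N)$ for $N\ge1$.
\end{lemma}

\begin{proof}
Let $\Delta_k=F(x^k)-F^*$.
From $f(x^{k+1})\le\ell_k(x^{k+1})+t_kD\omega(t_kD)$ and $\ell_k(v^k)+g(v^k)\le F^*$, we get $\Delta_{k+1}\le(1-t_k)\Delta_k+t_kD\omega(t_kD)$.
For $k<N$, this gives
\[
    (k+1)(k+2)\Delta_{k+1}-k(k+1)\Delta_k\le2(k+2)D\omega\Big(\frac{2D}{k+2}\Big)\le2(N+1)D\omega\Big(\frac{2D}{N+1}\Big).
\]
Summing over $k$ yields $\Delta_N\le2D\omega(2D/(N+1))\le4D\omega(D/N)$.
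\end{proof}

\section{Lower bounds and optimal rates}\label{sec:rates}
We begin with the plain method.
Let $T\subset\mathbb{R}^2$ be the trapezoid with vertices $(\pm1,0)$ and $(\pm2,1)$.
The following lemma keeps the iterates above a tent whose height decreases slowly, whatever the stepsizes are.

\begin{lemma}\label{lem:tent}
Let $g$ be the indicator function of $T$, and let $f(a,b)=\psi(a)+\chi(b)$.
Suppose that $\psi$ and $\chi$ are convex and continuously differentiable, that $\psi$ is even, and that $\psi'$ and $\chi'$ are positive on $(0,\infty)$.
Let $0<\theta_0\le1/3$ and $\theta_{k+1}=(1-2\delta_k)\theta_k$, where $0<\delta_k<1/2$ and $\psi'(\delta_k)>\chi'(3\theta_k)$.
If $x^k=(a_k,b_k)$ satisfies \eqref{eq:plain} with $x^0=(0,1)$ and every $v^k$ is a vertex of $T$, then
\[
    b_k\ge\theta_k(1-|a_k|)\qquad\text{for all }k\ge0.
\]
\end{lemma}

\begin{proof}
The claim holds for $k=0$.
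Assume it for $k$.
By symmetry, we may suppose that $a_k\ge0$.
If $a_k>0$, then $v^k$ is $(-2,1)$ or $(-1,0)$.
If $a_k=0$, then $b_k>0$ and $v^k=(\pm1,0)$, and by symmetry we may take $v^k=(-1,0)$.

Suppose that $v^k=(-2,1)$.
Both $x^k$ and $v^k$ satisfy $b\ge\theta_k(1-a)$, because $3\theta_k\le1$.
So does $x^{k+1}$, and the claim follows from $b_{k+1}\ge0$ and $\theta_{k+1}\le\theta_k$.

Suppose that $v^k=(-1,0)$.
Comparing it with $(-2,1)$ gives $\psi'(a_k)\le\chi'(b_k)$.
If $b_k\ge3\theta_k$, then $b_k\ge\theta_{k+1}(1+a_k)$, since $a_k\le2$.
Otherwise $\psi'(a_k)\le\chi'(3\theta_k)<\psi'(\delta_k)$, so that $a_k<\delta_k$ and
\[
    b_k\ge\theta_k(1-\delta_k)\ge\theta_{k+1}(1+\delta_k)\ge\theta_{k+1}(1+a_k).
\]
In both cases, $x^k$ and $v^k$ satisfy $b\ge\theta_{k+1}(1+a)$.
So does $x^{k+1}$, which proves the claim.
\end{proof}

\begin{theorem}\label{thm:stepsize}
Consider the plain method with arbitrary stepsizes $t_k\in[0,1]$, and suppose that each $v^k$ is an arbitrary optimal vertex.
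\begin{enumerate}[(i)]
    \item For every modulus $\omega$, $D>0$ and $N\ge1$, there are a problem in $\mathcal{P}(\omega,D)$ over the trapezoid $(D/4)T$ and a point $x^0$ such that every such run satisfies
    \[
        \min_{0\le k\le N}F(x^k)-F^*\ge\frac{1}{2304}D\omega(D/N).
    \]
    \item For every positive sequence $\varepsilon_N\to0$, there is a strongly convex, continuously differentiable $f$ such that every such run over $T$ from $x^0=(0,1)$ satisfies
    \[
        \min_{0\le k\le N}F(x^k)-F^*\ge\varepsilon_N\qquad\text{for all }N\ge0.
    \]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\delta=1/(12N)$ and $\mu=\omega(D/(24N))/4$.
Take $\chi(b)=\mu b$, and define $\psi$ by $\psi(0)=0$ and $\psi'(a)=2\mu\max\{-1,\min\{a/\delta,1\}\}$.
Then $F^*=0$ and $\psi(a)\ge\mu(2|a|-\delta)$.
Lemma~\ref{lem:tent} applies with $\theta_0=1/3$ and $\delta_k=\delta$.
For $k\le N$, we have $\theta_k\ge(1-2\delta N)/3\ge1/4$, and hence
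\[
    F(x^k)\ge\mu(b_k+\theta_k|a_k|-\delta)\ge\mu(\theta_k-\delta)\ge\mu/6.
\]
Now replace $T$, which has diameter $4$, by $(D/4)T$, and replace $f$ by $(D/4)f(4\,\cdot/D)$.
Gradients at distance $r$ then differ by at most $4\mu\min\{1,24Nr/D\}\le\omega(r)$.
The error becomes at least $D\mu/24\ge D\omega(D/N)/2304$.

(ii) Choose $c>0$ and a sequence $\theta_k$ strictly decreasing to zero with $\theta_0\le1/3$ and $\theta_k^2\ge c\varepsilon_k$.
Put $\delta_k=(1-\theta_{k+1}/\theta_k)/2$, and choose $\eta_k\le\delta_k$ strictly decreasing to zero.
By linear interpolation, there is an odd, continuous, nondecreasing function $\kappa$ with $\kappa(\eta_k)=3\theta_k$ for all $k$.
Let $\psi(a)=a^2/2+\int_0^a\kappa$ and $\chi(b)=b^2/2$.
Then $F^*=0$ and $\psi'(\delta_k)>3\theta_k=\chi'(3\theta_k)$.
Lemma~\ref{lem:tent} gives $b_k+\theta_k|a_k|\ge\theta_k$.
By the Cauchy--Schwarz inequality, for $k\le N$,
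\[
    F(x^k)\ge\frac{a_k^2+b_k^2}{2}\ge\frac{\theta_k^2}{2(1+\theta_k^2)}\ge\frac{\theta_N^2}{4}\ge\frac{c\varepsilon_N}{4}.
\]
Multiplying $f$ by $4/c$ does not change the possible runs and gives the assertion.
\end{proof}

Thus the convergence $\min_{k\le N}G(x^k)\to0$ in \citep[Corollary 3.1 and Theorem 3.2]{yagishita2025} can be arbitrarily slow, and no other linesearch repairs this.

\subsection{Lower bound for methods of conditional gradient type}
We next allow corrective steps and averaged gradients, and we make no assumption on which solution of the subproblem is returned.
Let $n=2^m$, let $\Lambda\subset\mathbb{R}^n$ be the unit simplex, and let
\[
    M\coloneqq\{p\in\mathbb{R}^n\mid1\ge p_1\ge\dots\ge p_n\ge0\},\qquad
    \varphi(w)\coloneqq\max_{p\in M}\Big\{p^\top w-\frac{|p|^2}{2n}\Big\}.
\]
The maximizer $p(w)$ is the standard projection of $nw$ onto $M$.
The function $\varphi$ is convex and continuously differentiable, and its vector of partial derivatives is $p(w)$.
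Since the projection is firmly nonexpansive,
\begin{equation}\label{eq:firm}
    |p(w)-p(w')|^2\le n\,(p(w)-p(w'))^\top(w-w').
\end{equation}
The same function will serve for every modulus.
Only its scaling and the inner product depend on $\omega$.

For $0\le j\le m$, let $A_j$ replace the entries of a vector by their means over consecutive blocks of length $2^j$.
Put $\Pi_j=A_j-A_{j+1}$ for $j<m$, and $\Pi_m=A_m$.
These are the Haar projections.
They are mutually orthogonal for the standard inner product and sum to the identity.

\begin{lemma}\label{lem:haar}
For $0\le j\le m$, $w,w'\in\Lambda$ and $p,p'\in M$, we have
\[
    2^j|\Pi_j(w-w')|^2\le2,\qquad2^{-j}|\Pi_j(p-p')|^2\le1.
\]
\end{lemma}

\begin{proof}
For $j=m$, we have $\Pi_m(w-w')=0$ and $|p-p'|^2\le n$.
Let $j<m$.
Every vertex $e_i$ of $\Lambda$ satisfies $|\Pi_je_i|^2=2^{-j}-2^{-j-1}=2^{-j-1}$, which gives the first inequality.
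For a block $B$ of length $2^{j+1}$, let $d_B$ be the mean of $p$ over the left half of $B$ minus its mean over the right half, and define $d_B'$ likewise from $p'$.
Monotonicity gives $d_B,d_B'\ge0$, $\sum_Bd_B\le1$ and $\sum_Bd_B'\le1$.
Therefore $|\Pi_j(p-p')|^2=2^{j-1}\sum_B(d_B-d_B')^2\le2^{j-1}\sum_B(d_B^2+d_B'^2)\le2^j$.
\end{proof}

\begin{proposition}\label{prop:geometry}
There is an inner product on $\mathbb{R}^n$ for which $\Lambda$ has diameter at most $D$ and the gradient of $(R_m/36)\varphi$ has modulus $\omega$ on $\Lambda$.
\end{proposition}

\begin{proof}
Let $\rho=R_m/D$, so that $\rho^{-2}=\sum_{i=0}^m(i+1)\omega_i^{-2}$ and $\rho\le\omega_0$.
Define
\[
    b_j\coloneqq2^{-j/2}\rho^{-2}+\sum_{j/4\le i\le m}\omega_i^{-2},\qquad
    \|w\|^2\coloneqq\Big(\frac{R_m}{4}\Big)^2\sum_{j=0}^m2^jb_j|\Pi_jw|^2.
\]
This norm comes from an inner product.
We have $\sum_jb_j\le4\rho^{-2}+\sum_i(4i+1)\omega_i^{-2}\le8\rho^{-2}$.
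By Lemma~\ref{lem:haar}, the squared diameter of $\Lambda$ is at most $(R_m/4)^2\cdot16\rho^{-2}=D^2$.

Take distinct $w,w'\in\Lambda$.
Put $r=\|w-w'\|$, $\tau=nr/D\le n$, $q=p(w)-p(w')$ and $z_j=2^{-j}|\Pi_jq|^2\in[0,1]$.
Let $\sigma$ be the distance between the gradients of $(R_m/4)\varphi$ at $w$ and $w'$.
It is the dual norm of the linear form $(R_m/4)q^\top$, so
\[
    \sigma^2=\sum_{j=0}^m\frac{z_j}{b_j}.
\]
Moreover, \eqref{eq:firm} gives $\sum_j2^jz_j=|q|^2\le4n\sigma r/R_m=4\sigma\tau/\rho$.

Fix an integer $0\le J\le m$.
For $j\ge2J$, we have $1/b_j\le2^{j/2}\rho^2\le2^{j-J}\rho^2$, and hence
\begin{equation}\label{eq:tail}
    \sum_{j\ge2J}\frac{z_j}{b_j}\le4\rho\sigma\tau2^{-J}.
\end{equation}
For $j<2J$, we have $b_j\ge\sum_{J/2\le i\le J}\omega_i^{-2}\ge J/(2\omega_J^2)$, and hence
\begin{equation}\label{eq:head}
    \sum_{j<2J}\frac{z_j}{b_j}\le4\omega_J^2.
\end{equation}
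If $\tau<1$, then \eqref{eq:tail} with $J=0$ yields $\sigma\le4\omega_0\tau\le4\omega(r)$.
If $\tau\ge1$, take $J=\lfloor\log_2\tau\rfloor$.
Then \eqref{eq:tail} and \eqref{eq:head} yield $\sigma^2\le4\omega_J^2+8\omega_J\sigma$, so $\sigma\le9\omega_J\le9\omega(r)$.
Dividing the function by $9$ proves the assertion.
\end{proof}

\begin{theorem}\label{thm:lower}
For every modulus $\omega$, $D>0$ and $N\ge1$, there are a problem in $\mathcal{P}(\omega,D)$ of dimension at most $4N$ and a point $x^0\in\dom g$ such that
\[
    \inf_{x\in X_N}F(x)-F^*\ge\frac{R(N)}{1728}.
\]
In particular, every method of conditional gradient type has at least this error after $N$ subproblems.
\end{theorem}

\begin{proof}
Let $m=\lfloor\log_2N\rfloor+2$ and $n=2^m$, so that $2(N+1)\le n\le4N$.
Equip $\mathbb{R}^n$ with the inner product of Proposition~\ref{prop:geometry}.
With $\gamma=R_m/36$, let $f=\gamma\varphi$, let $g(w)=\frac{\gamma}{8n}\sum_iiw_i$ on $\Lambda$ and $g=\infty$ elsewhere, and let $x^0=e_1$.
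This problem belongs to $\mathcal{P}(\omega,D)$.

Let $E_k=\operatorname{span}\{e_1,\dots,e_k\}$.
If $w\in E_k$, then $p(w)\in E_k$.
Indeed, setting the last $n-k$ entries of $p\in M$ to zero keeps $p$ in $M$, preserves $p^\top w$, and reduces $|p|$ unless those entries already vanish.
If $q\in E_k$ with $k<n$, then every minimizer of $q^\top v+g(v)$ lies in $E_{k+1}$, because moving mass from a coordinate $i>k+1$ to the coordinate $k+1$ strictly reduces this function.
By induction, $X_N\subset E_{N+1}\subset E_{n/2}$.

For $w\in\Lambda\cap E_{n/2}$, the choice $p=e_1+\dots+e_{n/2}$ gives $\varphi(w)\ge3/4$, and hence $F(w)\ge3\gamma/4$.
At the barycenter of $\Lambda$, we have $\varphi=1/2$ and $g\le\gamma/8$, so $F^*\le5\gamma/8$.
The error on $X_N$ is therefore at least $\gamma/8=R_m/288$.
Lemma~\ref{lem:rate} (iii) gives $R_m\ge R(N)/6$.
\end{proof}

\subsection{Matching upper bound for a parameter-free variant}
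We now show that Theorem~\ref{thm:lower} is sharp for every modulus.
Algorithm~\ref{alg} solves the subproblem with an average of recent gradients and moves toward an average of recent subproblem solutions.
The weights of both averages are learned by regret matching.
For $P\in\mathbb{R}^H$ with componentwise positive part $P_+$, let $\pi(P)=P_+/\sum_h(P_+)_h$ if $P_+\ne0$, and let $\pi(P)$ be the uniform probability vector otherwise.

\begin{algorithm}[H]
\caption{Generalized conditional gradient method with adaptive averaging}
\label{alg}
\begin{algorithmic}
    \STATE {\bfseries Input:} $y^0\in\dom g$.
    \STATE Compute $y^1\in V(\nabla f(y^0))$.
    \FOR{$m=2,3,\ldots$}
    \STATE Set $n=2^m$, $H=2^{\lfloor m/4\rfloor}$, $t=4/n$, $P=Q=0\in\mathbb{R}^H$, and $x^0=y^{m-1}$.
    \STATE Compute $v^0\in V(\nabla f(x^0))$, and put $x^k=x^0$ and $v^k=v^0$ for $k<0$.
    \FOR{$k=1,\ldots,n$}
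    \STATE With $p=\pi(P)$ and $q=\pi(Q)$, compute
    \[
        v^k\in V\Big(\sum_{h=1}^Hp_h\nabla f(x^{k-h})\Big),\qquad x^k=(1-t)x^{k-1}+t\sum_{h=1}^Hq_hv^{k-h}.
    \]
    \STATE With $\alpha_h=\ell_{k-h}(v^k)$ and $\beta_h=\ell_k(v^{k-h})+g(v^{k-h})$, update
    \[
        P_h\leftarrow P_h+\alpha_h-p^\top\alpha,\qquad Q_h\leftarrow Q_h+q^\top\beta-\beta_h\qquad(h=1,\dots,H).
    \]
    \ENDFOR
    \STATE Let $y^m$ be a point among $x^1,\dots,x^n$ with the smallest value of $F$.
    \ENDFOR
\end{algorithmic}
\end{algorithm}

The output at any time is the last $y^m$ computed.
The algorithm is of conditional gradient type, evaluates $f$ and $\nabla f$ only on $\dom g$, and needs one gradient per subproblem.
It uses neither $\omega$, $D$ nor a norm.
We call one pass through the outer loop an \emph{epoch}.

The first lemma is the usual bound for regret matching \citep{hart2000}.

\begin{lemma}\label{lem:regret}
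Let $P^0=0$ and $P^k=P^{k-1}+r^k\in\mathbb{R}^H$, where $\pi(P^{k-1})^\top r^k=0$ and $\max_h|r_h^k|\le B$.
Then $\max_hP_h^k\le B\sqrt{Hk}$.
\end{lemma}

\begin{proof}
Since $(P_+^{k-1})^\top r^k=0$, we have $|P_+^k|^2\le|P_+^{k-1}+r^k|^2\le|P_+^{k-1}|^2+HB^2$.
\end{proof}

The next lemma is the source of the improvement over Lemma~\ref{lem:open-loop}.
It shows that a suitable average of the differences between later and earlier gradients has size $O(R_m/D)$, which can be much smaller than the change of the gradient in a single step.
The weights appear only in the analysis.

\begin{lemma}\label{lem:filter}
There is an absolute constant $C_0$ with the following property.
Let $m\ge2$, $n=2^m$ and $H=2^{\lfloor m/4\rfloor}$.
There are weights $w_1,\dots,w_H\ge0$ with sum $1$ such that all $s^0,\dots,s^n\in\mathbb{E}$ with $\|s^k-s^l\|\le4\omega(|k-l|D/n)$ for $k\ne l$ satisfy
\[
    \sum_{k=H}^{n-H}\Big\|\sum_{h=1}^Hw_h(s^{k+h}-s^{k-h})\Big\|^2\le C_0^2\,n\,\frac{R_m^2}{D^2}.
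\]
\end{lemma}

\begin{proof}
Let $J=\lfloor m/4\rfloor$, let $a_j=\omega_{2j}^{-2}$ for $0\le j\le J$, and let $W=\sum_{j=0}^J(j+1)a_j$.
Each $i\le m$ with $\lfloor i/4\rfloor=j$ satisfies $(i+1)\omega_i^{-2}\le4(j+1)a_j$.
Hence
\begin{equation}\label{eq:W}
    D^2/R_m^2\le16W.
\end{equation}
Put $\tilde w_h=h^{-1}\sum_{j:\,2^j\ge h}a_j$ and $w_h=\tilde w_h/\sum_{l=1}^H\tilde w_l$.
Since $\sum_{h\le2^j}1/h\ge(j+1)/2$, we have $\sum_h\tilde w_h\ge W/2$.

Extend $(s^k)$ to an even, $2n$-periodic sequence.
It still satisfies $\|s^{k+h}-s^k\|\le4\omega(hD/n)$ for all $k$ and all $h\ge1$.
In the complexification of $\mathbb{E}$, write $s^k=\sum_\xi e^{\mathrm{i}k\xi}\hat s(\xi)$, where $\xi$ ranges over $\{\pi l/n\mid-n<l\le n\}$.
For a real function $\phi$ of $\xi$, define the seminorm $[\phi]\coloneqq(\sum_\xi\phi(\xi)^2\|\hat s(\xi)\|^2)^{1/2}$.
Parseval's identity gives
\begin{equation}\label{eq:parseval}
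    [2\sin(h\xi/2)]\le4\omega(hD/n)\qquad(h\ge1).
\end{equation}

Let $\chi_j$ be the indicator of $\{|\xi|\ge4^{-j}\}$, and let $\psi_j(\xi)=4^j|\xi|(1-\chi_j(\xi))$.
We claim that
\begin{equation}\label{eq:bands}
    [\chi_j]\le32\omega_{2j},\qquad[\psi_j]\le2\pi\omega_{2j}.
\end{equation}
Put $L=4^j$, so that $\omega(LD/n)=\omega_{2j}$.
The second bound follows from \eqref{eq:parseval} with $h=L$, because $\psi_j\le(\pi/2)|2\sin(L\xi/2)|$.
For the first, recall that for $0<|\xi|\le\pi$, any sum of $e^{\mathrm{i}h\xi}$ over consecutive integers $h$ has absolute value at most $1/\sin(|\xi|/2)\le\pi/|\xi|$.
For $|\xi|\ge1/L$, it follows that
\[
    \frac{1}{8L}\sum_{h=1}^{8L}4\sin^2(h\xi/2)=2-\frac{1}{4L}\sum_{h=1}^{8L}\cos(h\xi)\ge2-\frac{\pi}{4}\ge1.
\]
Averaging the squares of \eqref{eq:parseval} over $h\le8L$ gives $[\chi_j]\le4\omega(8LD/n)\le32\omega_{2j}$.

Let $\sigma_j(\xi)=\sum_{h\le2^j}\sin(h\xi)/h$.
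Clearly $|\sigma_j(\xi)|\le2^j|\xi|$.
Also $|\sigma_j(\xi)|\le1+\pi$: the terms with $h\le1/|\xi|$ contribute at most $1$, and the others contribute at most $\pi$ by Abel summation.
Hence $|\sigma_j|\le5\chi_j+2^{-j}\psi_j$.
Since $\chi_j\chi_l=\chi_{\min\{j,l\}}$, we obtain from \eqref{eq:bands} that
\[
    \Big[\sum_ja_j\chi_j\Big]^2=\sum_{j,l}a_ja_l[\chi_{\min\{j,l\}}]^2\le32^2\sum_{j,l}a_{\max\{j,l\}}=32^2\sum_j(2j+1)a_j\le2\cdot32^2W
\]
and $[\sum_j2^{-j}a_j\psi_j]\le2\pi\sum_j2^{-j}\sqrt{a_j}\le4\pi\sqrt W$.
Therefore $\mu\coloneqq\sum_ja_j\sigma_j$ satisfies $[\mu]\le240\sqrt W$.

The sequence $z^k=\sum_h\tilde w_h(s^{k+h}-s^{k-h})$ has Fourier coefficients $2\mathrm{i}\mu(\xi)\hat s(\xi)$.
The sum of $\|z^k\|^2$ over a period is thus $8n[\mu]^2\le8\cdot240^2nW$.
Dividing by $(\sum_h\tilde w_h)^2\ge W^2/4$ and using \eqref{eq:W} proves the lemma.
\end{proof}

Each epoch now contracts the error up to a term of order $R_m$.

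\begin{proposition}\label{prop:epoch}
There is an absolute constant $C_1$ such that, on $\mathcal{P}(\omega,D)$, Algorithm~\ref{alg} satisfies
\[
    F(y^m)-F^*\le\frac14\big(F(y^{m-1})-F^*\big)+C_1R_m\qquad(m\ge2).
\]
\end{proposition}

\begin{proof}
Fix an epoch.
Write $s^k=\nabla f(x^k)$, $\Delta_k=F(x^k)-F^*$ and $B=D\omega(2HtD)$.
A superscript $k$ on $p,q,\alpha,\beta$ refers to their values in iteration $k$.
Note that $t\le1$ and $H\le n/2$.

\emph{Step 1: nearby linearizations are close.}
Since $\|x^k-x^l\|\le|k-l|tD$, we have
\begin{equation}\label{eq:slow}
    \|s^k-s^l\|\le\omega(|k-l|tD)\le4\omega(|k-l|D/n)\qquad(k\ne l).
\end{equation}
For $u\in\dom g$, the inequality $\ell_k(x^l)\le f(x^l)$ gives $\ell_k(u)-\ell_l(u)\le\innerprod{s^k-s^l}{u-x^l}$.
Exchanging $k$ and $l$ as well, we obtain
\begin{equation}\label{eq:close}
    |\ell_k(u)-\ell_l(u)|\le B\qquad(|k-l|\le2H,\ u\in\dom g).
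\end{equation}
In particular, the entries of $\alpha^k$ differ by at most $B$.
The point $v^{k-h}$ minimizes $\bar\ell+g$, where $\bar\ell$ is a convex combination of $\ell_{k-h-1},\dots,\ell_{k-h-H}$.
By \eqref{eq:close}, $|\bar\ell-\ell_k|\le B$ on $\dom g$.
Hence every entry of $\beta^k$ lies between $\min(\ell_k+g)$ and $\min(\ell_k+g)+2B$.
Lemma~\ref{lem:regret} shows that $P_h\le B\sqrt{Hn}$ and $Q_h\le2B\sqrt{Hn}$ throughout the epoch.

\emph{Step 2: subproblem solutions are good for earlier linearizations.}
For $k\ge1$, the choice of $v^k$ gives
\[
    (p^k)^\top\alpha^k+g(v^k)=\min\Big(\sum_hp^k_h\ell_{k-h}+g\Big)\le F^*.
\]
For $k\le0$, we have $\ell_{k-h}(v^k)+g(v^k)=\min(\ell_0+g)\le F^*$.
The bound on $P_h$ after $n-h$ iterations therefore yields
\begin{equation}\label{eq:past}
    \sum_{k=1-h}^{n-h}\big(\ell_{k-h}(v^k)+g(v^k)-F^*\big)\le B\sqrt{Hn}\qquad(1\le h\le H).
\end{equation}

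\emph{Step 3: the error is controlled by later linearizations.}
We have $f(x^k)=\ell_k(x^k)$, the function $\ell_k+g$ is convex, and $\ell_k(x^{k-1})\le f(x^{k-1})$.
Hence
\[
    \Delta_k\le(1-t)\Delta_{k-1}+t\big((q^k)^\top\beta^k-F^*\big).
\]
Let $U=\sum_{k=1}^n((q^k)^\top\beta^k-F^*)$.
Summing over $k$ gives $t\sum_{k=1}^n\Delta_k\le\Delta_0+tU$.
As $tn=4$,
\begin{equation}\label{eq:progress}
    F(y^m)-F^*\le\frac{\Delta_0}{4}+\frac Un.
\end{equation}
For each $h$, the bound on $Q_h$ and \eqref{eq:past} give
\begin{equation}\label{eq:U}
    U\le2B\sqrt{Hn}+\sum_{k=1-h}^{n-h}\big(\ell_{k+h}(v^k)+g(v^k)-F^*\big)
    \le3B\sqrt{Hn}+\sum_{k=1-h}^{n-h}(\ell_{k+h}-\ell_{k-h})(v^k).
\end{equation}

\emph{Step 4: comparing later and earlier linearizations.}
Restricting the last sum to $H\le k\le n-H$ removes fewer than $2H$ terms, each at most $B$ by \eqref{eq:close}.
In the remaining terms, write
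\[
    (\ell_{k+h}-\ell_{k-h})(v^k)=\innerprod{s^{k+h}-s^{k-h}}{v^k-x^0}+(\ell_{k+h}-\ell_{k-h})(x^0).
\]
The values at $x^0$ telescope:
\[
    \sum_{k=H}^{n-H}(\ell_{k+h}-\ell_{k-h})(x^0)=\sum_{l=n-H-h+1}^{n-H+h}\ell_l(x^0)-\sum_{l=H-h}^{H+h-1}\ell_l(x^0)\le2hB.
\]
Here we used $\ell_l(x^0)\le f(x^0)$ in the first sum.
In the second, we used $\ell_l(x^0)\ge\ell_0(x^0)-B=f(x^0)-B$, which holds for $l\le2H$ by \eqref{eq:close}.
Since $H\le\sqrt{Hn}$, \eqref{eq:U} becomes
\[
    U\le7B\sqrt{Hn}+\sum_{k=H}^{n-H}\innerprod{s^{k+h}-s^{k-h}}{v^k-x^0}\qquad(1\le h\le H).
\]
Average these inequalities with the weights of Lemma~\ref{lem:filter}, which applies by \eqref{eq:slow}.
The Cauchy--Schwarz inequality and $\|v^k-x^0\|\le D$ give
\[
    U/n\le7B\sqrt{H/n}+C_0R_m.
\]
Finally, $B\le8HD\omega_0\le8H(m+1)R_m$ by Lemma~\ref{lem:rate} (i), and $H\le2^{m/4}$.
Thus $7B\sqrt{H/n}\le56(m+1)2^{-m/8}R_m$.
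Since $(m+1)2^{-m/8}$ is bounded, the assertion follows from \eqref{eq:progress}.
\end{proof}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for every modulus $\omega$, every $D>0$, every problem in $\mathcal{P}(\omega,D)$ and every $N\ge1$, the output $y$ of Algorithm~\ref{alg} after $N$ subproblems satisfies
\[
    F(y)-F^*\le C\,R(N).
\]
\end{theorem}

\begin{proof}
The point $y^1$ minimizes the sum of $g$ and the linearization of $f$ at $y^0$.
Hence $F(y^1)-F^*\le D\omega(D)=R_0\le3R_1$.
Let $C_2=\max\{3,4C_1\}$.
Proposition~\ref{prop:epoch} and $R_{m-1}\le3R_m$ give $F(y^m)-F^*\le C_2R_m$ for all $m\ge1$ by induction.
Computing $y^m$ takes $1+\sum_{i=2}^m(2^i+1)\le2^{m+2}$ subproblems.
So $y=y^m$ for some $m\ge\lfloor\log_2N\rfloor-2$, and $R_m\le6R(N)$ by Lemma~\ref{lem:rate} (iii).
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} show that $R(N)$ is the optimal worst-case order among methods of conditional gradient type.
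Theorem~\ref{thm:upper} also gives a rate without any smoothness assumption beyond continuity of the gradient, in contrast with Theorem~\ref{thm:stepsize} (ii).

\begin{corollary}\label{cor:continuous}
On every problem \eqref{problem}, the error of Algorithm~\ref{alg} after $N$ subproblems is $o(1/\log N)$.
\end{corollary}

\begin{proof}
We may assume that $\dom g$ is not a single point.
Let
\[
    \omega(r)=r+\sup\big\{\|\nabla f(x)-\nabla f(y)\|\min\{1,r/\|x-y\|\}\ \big|\ x,y\in\dom g,\ x\ne y\big\}.
\]
This is a modulus of $\nabla f$ on $\dom g$, and $\omega(r)\to0$ as $r\to0$ by uniform continuity.
Lemma~\ref{lem:rate} (ii) with $J=\lfloor m/2\rfloor$ gives $R_m\le2\sqrt2D\omega(2^{-m/2}D)/(m+1)$.
\end{proof}

We can now decide when the choice of stepsizes is enough.

\begin{corollary}\label{cor:dichotomy}
For a modulus $\omega$ and $D>0$, the following are equivalent:
\begin{enumerate}[(i)]
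    \item Some stepsize rule for the plain method has error $O(R(N))$ uniformly over $\mathcal{P}(\omega,D)$, starting points, and choices of subproblem solutions;
    \item There is $K>1$ such that $\omega(Kr)\ge2\omega(r)$ for all $0<r\le D/K$.
\end{enumerate}
These conditions imply that $\omega(r)=O(r^\nu)$ as $r\to0$ for some $\nu>0$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:open-loop} and Theorem~\ref{thm:stepsize} (i), condition (i) holds if and only if $D\omega(2^{-m}D)/R_m$ is bounded in $m$.

Assume (ii).
We may enlarge $K$ to a power $2^J$.
Then $\omega_j\ge2^{\lfloor j/J\rfloor}\omega_0$ for $j\le m$, so $(D\omega_0/R_m)^2\le\sum_{j\ge0}(j+1)4^{-\lfloor j/J\rfloor}<\infty$.

Conversely, suppose that the ratio is bounded.
By Lemma~\ref{lem:rate} (ii), there is $J$ such that $\omega(2^{J-m}D)\ge2\omega(2^{-m}D)$ for all $m\ge J$.
Given $r\le2^{-J-1}D$, choose $m$ with $2^{-m-1}D<r\le2^{-m}D$.
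Then $\omega(2^{J+1}r)\ge\omega(2^{J-m}D)\ge2\omega(r)$, which is (ii).

Finally, (ii) gives $\omega(K^{-i}D)\le2^{-i}\omega(D)$ for $i\ge0$, so we can take $\nu=1/\log_2K$.
\end{proof}

It remains to check the table in Section~\ref{sec:intro}, where $D=1$ and each $\omega$ is extended as a constant for $r\ge1$.
The middle column follows from Lemma~\ref{lem:open-loop} and Theorem~\ref{thm:stepsize} (i).
The first row satisfies Corollary~\ref{cor:dichotomy} (ii).
In the second row, put $u=1+m\log2$.
Then $\log(\omega_j/\omega_0)=u^a-(u-j\log2)^a$ lies between $aju^{a-1}\log2$ and $ju^{a-1}\log2$, so $\sum_{j\le m}(j+1)\omega_0^2/\omega_j^2$ has order $u^{2(1-a)}$.
In the last two rows, $\omega_{\lfloor m/2\rfloor}\le2\omega_0$, so Lemma~\ref{lem:rate} (i) and (ii) show that $R_m$ has order $\omega_0/(m+1)$.

\section{Conclusion}\label{sec:conclusion}
For convex problems with compact domain, we have found the optimal dimension-free error of methods of conditional gradient type under every modulus of continuity of the gradient.
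Choosing good stepsizes is enough for H\"older moduli $r^\nu$.
It is not enough for any modulus that decays more slowly than every power, and a parameter-free averaging of gradients and subproblem solutions closes the gap.
We have not optimized the constants, and we make no claim about practical performance.

Three questions remain.
First, Algorithm~\ref{alg} passes averaged gradients to the subproblem, and we do not know the optimal order for corrective variants that pass only actual gradients.
Second, Theorem~\ref{thm:upper} bounds the objective error, and it would be useful to have the same bound for the Frank--Wolfe gap.
Third, the analogue of \eqref{eq:rate} under the uniformly convex structure of \citep{ito2023} is not covered by our results.

\end{document}
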